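# The rescaling factor of the adaptive ridge in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive ridge (AR) imitates selection with an $L_0$ penalty by solving a sequence of weighted ridge problems. Frommlet and Nuel showed that for orthogonal regressors, AR with penalty $\tilde\lambda$ minimizes the $L_0$ criterion with penalty $4\tilde\lambda$. They asked whether this relation persists when the number $p$ of regressors exceeds the sample size $n$. We answer the question for sparse models with independent sub-Gaussian regressors. With the usual initialization and $p/n$ bounded away from one, the correct factor is $4$ up to $p=2n$ and $p^2/(n(p-n))$ beyond. With probability tending to one, the AR model lies between the global minimizers of two criteria whose penalties are arbitrarily close, in ratio, to the rescaled one. No asymptotically different factor has this property. When $p/n$ stays below $2$, a stronger sparsity condition ensures that AR returns the global minimizer exactly. No lower bound on the nonzero coefficients is needed, and the selected models may contain false positives.

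## 1. Introduction

Criteria such as BIC [14] and mBIC [3] charge a fixed price $\lambda$ for each regressor in a model. Minimizing them is a combinatorial problem, so it is useful to know when a fast algorithm finds the same model.

The adaptive ridge of Frommlet and Nuel [8] starts from a ridge estimate and repeatedly refits it, penalizing each coefficient in inverse proportion to its previous square. The same reweighting underlies the FOCUSS algorithm [9]. The main theoretical result of [8] (Proposition 3.1 in the arXiv version) says that under orthogonality, AR with penalty $\tilde\lambda$ selects the best subset for $\lambda=4\tilde\lambda$. Orthogonality forces $p\le n$, and the authors leave open whether the factor $4$ is still correct for $p>n$.

Later theory has mostly compared AR with the true model. Dai et al. [5], who call the limit the broken adaptive ridge, proved an oracle property when $p<n$ or after screening. This was extended to linear patterns of coefficients in [6]. Cubadda, Margaritella and Prifti [4] give estimation and prediction rates in vector autoregressions with $p>n$. They work with fixed points of the iteration, whose existence is governed by the factor $4$. Kaushik, Romberg and Muthukumar [10] derive exact asymptotics for reweighted least squares with a fresh sample at each step. These results do not determine which $L_0$ criterion the iteration minimizes when $p>n$.

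We show that the answer depends on the shrinkage $h$ of the first ridge step. The factor is $4$ if $h\ge1/2$, and $1/(h(1-h))$ otherwise. For independent regressors and the usual initialization, $h$ is close to $\min(1,n/p)$, which gives

$$
\frac{\lambda}{\tilde\lambda}\sim
\begin{cases}4,&p\le 2n,\\[1mm] \dfrac{p^2}{n(p-n)},&p>2n.\end{cases}
$$

Beyond $p=2n$, a coefficient can have a stable nonzero fixed point and yet start too close to zero to reach it. Our main result, Theorem 3.4, compares AR with the global minimizer of the criterion on the same data. It covers weak effects and false positives, where neither method finds the true model.

The scalar dynamics that we use come from [8]. Shrinkage of order $n/p$ is familiar from screening with the minimum norm estimator [16]. To control the interaction between regressors over infinitely many iterations, we adapt the leave-one-out method [7, 11]. The union bound over subsets in Section 3.2.4 is standard; see for example [1].

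Section 2 introduces the procedure. Section 3 treats orthogonal and then random designs, and states each result after the argument that proves it. Section 4 applies the theorem to specific criteria, and Section 5 discusses its limits.

## 2. General Procedure

### The problem

Consider the model $y=X\beta+\sigma\varepsilon$, with $X\in\mathbb R^{n\times p}$, $\varepsilon\sim\mathcal N(0,I_n)$ and $\sigma$ known. We write $\hat M_\lambda$ for any minimizer of

$$
\mathrm{RSS}(M)/\sigma^2+\lambda|M| \tag{1}
$$

over all $M\subseteq\{1,\dots,p\}$. For $\tilde\lambda,K>0$, the AR sequence is

$$
\beta^{(1)}=(X^TX+nKI)^{-1}X^Ty,\qquad
\beta^{(k)}=\arg\min_{a}\Big\{\frac{\|y-Xa\|^2}{\sigma^2}+\tilde\lambda\sum_j\frac{a_j^2}{(\beta_j^{(k-1)})^2}\Big\}. \tag{2}
$$

A coefficient equal to zero stays at zero. The selected model is $\tilde M=\{j:\beta_j^{(k)}\not\to0\}$.

The initialization in [8] is $K=\tilde\lambda\sigma^2/n$, and we allow any $K$. In [8] a small constant $\delta^2$ is added to the denominators for numerical stability, and is neglected in deriving the factor $4$. We set it to zero, as in [5].

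### The rescaling factor

For a number $h\in(0,1)$, to be specified for each design, put

$$
h_*=\min(h,1/2),\qquad \nu=h_*(1-h_*),\qquad f(h)=1/\nu,\qquad \lambda=f(h)\tilde\lambda. \tag{3}
$$

Note that $h/4\le\nu\le h$. We change units by setting

$$
A=\frac X{\sqrt n},\quad b=\sqrt{\frac n\lambda}\,\frac\beta\sigma,\quad x^{(k)}=\sqrt{\frac n\lambda}\,\frac{\beta^{(k)}}\sigma,\quad \xi=\frac{\varepsilon}{\sqrt\lambda},\quad Y=Ab+\xi .
$$

Let $E=A^TA-I$, $z=b+A^T\xi$ and $\phi(x)=x^2/(x^2+\nu)$. For $k\ge2$, the normal equations of (2) say that $x^{(k)}$ is the unique solution of

$$
x_j^{(k)}=\phi(x_j^{(k-1)})\,\tau_j^{(k)},\qquad \tau^{(k)}=z+E(b-x^{(k)}). \tag{4}
$$

The function $\phi$ increases with $|x|$ and fixes $h_*$. For $x>0$, the inequality $\phi(x)\le x$ is equivalent to $x(1-x)\le\nu$, so it holds on $[0,h]$. This gives two rules.

- **(R1)** If $|x_j^{(1)}|\ge h$ and $\inf_k|\tau_j^{(k)}|\ge1$, then $|x_j^{(k)}|\ge h_*$ for all $k$, so $j\in\tilde M$.
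- **(R2)** If $|x_j^{(1)}|\le h$ and $\sup_k|\tau_j^{(k)}|<1$, then $j\notin\tilde M$.

## 3. Linear Regression

### 3.1 Orthogonal case

If $X^TX=nI$, then $\tau^{(k)}=z$ and $x^{(1)}=hz$ with $h=1/(1+K)$. The two rules give $\tilde M=\{j:|z_j|\ge1\}$. Criterion (1), divided by $\lambda$, equals $\|Y\|^2-\sum_{j\in M}(z_j^2-1)$. We obtain the following.

**Proposition 3.1.** *Under orthogonality, $\tilde M$ minimizes (1) with $\lambda=f(1/(1+K))\,\tilde\lambda$.*

**Remark.** For $K<1$ the factor is $4$, and this is the result of [8]. For $K>1$ it is $(1+K)^2/K$.

### 3.2 Non-orthogonal case

From now on, the entries of $X$ are independent copies of a fixed sub-Gaussian variable with mean $0$ and variance $1$, and are independent of $\varepsilon$. The vector $\beta$ is deterministic, and $S$ is a nonempty set containing its support. We let $n,p\to\infty$, and all parameters may depend on $n$.

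Write $\gamma=p/n$ and $L=\log p$. Let $h$ be the unique root in $(0,1)$ of

$$
\gamma h+\frac{Kh}{1-h}=1. \tag{5}
$$

It satisfies $(1+K+\gamma)^{-1}\le h\le(K+\gamma)^{-1}$. Put $\rho=1$ if $h\ge1/2$, and otherwise

$$
\rho=\frac{1-2h+\sqrt{1-3h+3h^2}}{2(1-h)^2}. \tag{6}
$$

This number is always close to one. Indeed, with $Q=1-2h+2h^2$, the radicand equals $Q^2+h(1-h)(1-2h)^2$, whence

$$
0\le\rho-1\le\frac{h(1-2h)^2}{4(1-h)Q}\le\frac{h(1-2h)}{4(1-h)}\le\frac{3-2\sqrt2}4<0.043 .
$$

Fix any $\eta\in(0,1)$ and define

$$
s=|S|+p\exp\Big(-\frac{(1-\eta)\lambda}{2\rho}\Big),\qquad B^2=s+\frac{n\|\beta\|^2}{\sigma^2\lambda},\qquad \Delta=B\sqrt{\frac{sL}n}. \tag{7}
$$

Thus $s$ counts the true effects together with an allowance for false positives. If $\lambda\ge2.1\log p$ and $\eta$ is small, then $s=|S|+o(1)$. We assume:

- **(A1)** $K+|1-\gamma|\ge c_0$ and $\lambda\ge c_0L$ for a constant $c_0>0$.
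- **(A2)** $\Delta\to0$.
- **(A3)** Either $\gamma h^2\to0$ or $\log s=o(\lambda)$.

The first alternative in (A3) holds whenever $p/n$ tends to $0$ or to $\infty$.

Below, $c,C$ denote positive constants, and $o(1)$ denotes a quantity bounded by a deterministic null sequence. All estimates hold on an event of probability tending to one, simultaneously for all coordinates, iterations and index sets involved. By passing to subsequences, we may assume that $\gamma$ and $K$ converge in $[0,\infty]$.

We use three standard facts. Each displayed bound fails with probability at most $2e^{-t^2}$.

**(T1)** An $m\times d$ matrix $Z$ with entries distributed like those of $X$ satisfies [15, Theorem 4.6.1]
$$\|Z^TZ-mI\|\le C\big(\sqrt m(\sqrt d+t)+(\sqrt d+t)^2\big).$$
If $m\ge(1+c)d$, its smallest singular value is at least $c'\sqrt m$, except with probability $2e^{-c'm}$ [13, Theorem 1.1].

**(T2)** For a column $A_j$, a fixed vector $v$ and a fixed matrix $R$,
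$$|A_j^Tv|\le C\|v\|t/\sqrt n,\qquad |A_j^TRA_j-\operatorname{tr}R/n|\le C\|R\|t/\sqrt n,$$
the second bound for $t\le\sqrt n$ [15, Theorems 2.6.3 and 6.2.1].

**(T3)** If $F$ is a fixed $\ell$-Lipschitz map from $\mathbb R^d$ to $\mathbb R^n$, Dudley's inequality [15, Theorem 8.1.6] gives
$$\sup_{\|v\|\le a}|A_j^T(F(v)-F(0))|\le C\ell a(\sqrt d+t)/\sqrt n .$$

By (T1) and a union bound over sets $U$, with $t^2=2|U|L$,

$$
\|A\|^2+\|E\|\le C/h,\qquad \|E_{UU}\|\le C\big(\sqrt{|U|L/n}+|U|L/n\big). \tag{8}
$$

In particular $|E_{ij}|\le C\sqrt{L/n}$. Since $B^2L=o(n)$, any $O(B^2)$ columns of $A$ have all singular values $1+o(1)$.

#### 3.2.1 The first ridge step

We first show that $h$ is the shrinkage of $x^{(1)}$. Let $A_{-j}$ be $A$ without column $j$, and put

$$
R_j=(A_{-j}A_{-j}^T+KI)^{-1},\quad m_j=\frac{\operatorname{tr}R_j}n,\quad J=A^T(AA^T+KI)^{-1},\quad r=\sqrt{\frac{\gamma h^2}{1-\gamma h^2}}.
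$$

Then $x^{(1)}=JY$. We claim that $r$ is bounded and that

$$
\|R_j\|\le Cm_j,\qquad \frac{m_j}{1+m_j}=h(1+o(1)),\qquad \frac{\operatorname{tr}R_j^2}{nm_j^2}=1+r^2+o(1), \tag{9}
$$

$$
\|J\|+\|A_{-j}^TR_j\|\le C\sqrt h,\qquad \max_{i\ne j}\|R_jA_i\|\le Ch. \tag{10}
$$

Suppose first that $K\to0$ and $\lim\gamma<1$. Then $h\to1$, and by (T1) the singular values of $A$ and of every $A_{-j}$ are bounded below. This gives (10). The matrix $R_j$ has $n-p+1$ eigenvalues equal to $1/K$, and the others are bounded. This gives (9).

In all other cases, the eigenvalues of $AA^T+KI$ and of every $R_j^{-1}$ lie between $c/h$ and $C/h$. For $\lim\gamma>1$ this follows from (T1), applied to $X_{-j}^T$. For $\lim\gamma\le1$ it holds because $K$ is then bounded below. This proves (10) and the first part of (9).

If $K+\gamma\to\infty$, then (T1) gives $\|R_j/h-I\|=o(1)$, while $h,r\to0$. So (9) follows.

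If both limits are finite, we use the Marchenko–Pastur theorem [12], [2, Chapter 3]. The spectral distribution of $AA^T$ converges weakly in probability to the law $\mu$ whose transform $m(K)=\int(t+K)^{-1}d\mu(t)$ solves $1/m=K+\gamma/(1+m)$, at the limiting value of $\gamma$. For $\gamma\to0$ this is immediate from the rank of $A$. At the limiting parameters, comparison with (5) gives $m=h/(1-h)$, and differentiation gives $-m'=m^2/(1-\gamma h^2)$. Deleting a column changes the spectral distribution function by at most $1/n$, so (9) holds uniformly in $j$. In each case $\lim\gamma h^2<1$, so $r$ is bounded.

By the Sherman–Morrison formula, row $j$ of $J$, written as a column, is $J_j=R_jA_j/(1+A_j^TR_jA_j)$. Since $R_j$ is independent of $A_j$, (T2) and (9) yield

$$
J_j^TA_j=h(1+o(1)),\qquad \|J_j\|^2=h^2(1+r^2+o(1)),\qquad |J_j^TA_{-j}b_{-j}|\le Ch\Delta .
$$

Apply Gram–Schmidt to $(A_j,J_j)$, completing the pair arbitrarily if the vectors are parallel. Let $g_j=(g_{j1},g_{j2})$ be the coordinates of $\xi$ along the resulting unit vectors. Given $A$, we have $g_j\sim\mathcal N(0,I_2/\lambda)$, so $P(\|g_j\|^2>t)=e^{-\lambda t/2}$. By (A1), $\max_j\|g_j\|\le C$. Hence

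$$
z_j=b_j+g_{j1}+o(1),\qquad x_j^{(1)}/h=b_j+g_{j1}+rg_{j2}+o(1)(1+|b_j|). \tag{11}
$$

For $j\notin S$, put $\alpha_j=|x_j^{(1)}|/h$. Then $\alpha_j\le C\|g_j\|+|(JAb)_j|/h\le C$. We have $h\sum_j\mathbb E\|g_j\|^4=8hp/\lambda^2\le8n/\lambda^2$. Also $|(JAb)_j|\le Ch\Delta$ for $j\notin S$, and $\|JAb\|^2\le Ch\|b\|^2$. Markov's inequality therefore gives

$$
h\sum_{j\notin S}\alpha_j^4\le o(n/L)+C\Delta^2\|b\|^2=o(n/L). \tag{12}
$$

Finally, let $\hat x^{[j]}=A_{-j}^TR_j(Y-b_jA_j)$. This is the ridge estimate with regressor $j$ removed from both the design and the response, so it does not involve $A_j$. The vector $x_{-j}^{(1)}$ is the ridge estimate for the response $Y-x_j^{(1)}A_j$. With $d_j=A_{-j}^TR_jA_j$, it follows from (10) and (T2) that

$$
x_{-j}^{(1)}-\hat x^{[j]}=(b_j-x_j^{(1)})d_j,\qquad \|d_j\|\le C\sqrt h,\qquad \|d_j\|_\infty\le Ch\sqrt{L/n}. \tag{13}
$$

In particular, the two estimates differ by at most $Ch\Delta$ in each coordinate.

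#### 3.2.2 Regressors far below the threshold

Next we identify the coordinates that should vanish quickly. Let

$$
S^+=S\cup\{j:\rho\|g_j\|^2>1-\eta/2\}.
$$

Then $\mathbb E|S^+\setminus S|\le s\exp(-\eta\lambda/(4\rho))$, so $|S^+|\le2s$. If $\log s=o(\lambda)$, the same bound gives $S^+=S$, and a union bound gives $\max_{j\in S}\|g_j\|=o(1)$. If $\gamma h^2\to0$, then $r\to0$. Under (A3), therefore, (11) implies

$$
x_j^{(1)}/h=z_j+o(1)(1+|z_j|)\qquad(j\in S^+). \tag{14}
$$

For the remaining coordinates, consider

$$
\chi(\alpha,t)=\max_{0\le u\le h\alpha}\frac{tu}{u^2+\nu}.
$$

This bounds the factor by which one step of (4) multiplies $|x|$ when $|x|\le h\alpha$ and $|\tau|\le t$. It is nondecreasing in both arguments. Since $1/4\le\nu/h\le1$, it is also Lipschitz on bounded sets, uniformly in $h$.

Fix $j\notin S^+$, and put $t=|g_{j1}|$ and $\alpha=t+r|g_{j2}|$. If $h\ge1/2$, then $\chi(\alpha,t)\le t\le\sqrt{1-\eta/2}$.

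If $h<1/2$, then $r\le\bar r=\sqrt{h/(1-h)}$, because $\gamma h\le1$. Every $u\in[ht,h\alpha]$ has the form $h(t+\bar rt')$ with $0\le t'\le|g_{j2}|$. Thus $u(t-u)$ is the product of two linear forms in $(t,t')$, with coefficient vectors $a=h(1,\bar r)$ and $a'=(1-h,-h\bar r)$. By (6),

$$
u(t-u)\le\tfrac12\big(a^Ta'+\|a\|\|a'\|\big)\|g_j\|^2=\nu\rho\|g_j\|^2\le(1-\eta/2)\nu .
$$

The bound extends to $u\le ht$, where $u(t-u)$ is increasing. Since $u^2\le C\nu$, we again get $\chi(\alpha,t)\le1-c$. By (11), there are therefore constants $\zeta>0$ and $q<1$ such that

$$
\chi(\alpha_j+2\zeta,\,|z_j|+\zeta)\le q\qquad(j\notin S^+). \tag{15}
$$

We also need to know that such coordinates react weakly to perturbations. Suppose that $\alpha,t\le C$ and $\chi(\alpha,t)\le q$. Consider two scalar sequences $u_k=\phi(u_{k-1})\tau_k$ and $u'_k=\phi(u'_{k-1})\tau'_k$, with $|u_1|,|u_1'|\le h\alpha$ and $|\tau_k|,|\tau'_k|\le t$. Put $a_k=\max(|u_k|,|u_k'|)/h$.

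Then $a_k\le q^{k-1}\alpha$. From $\phi(x)\le4x^2/h$ we get $a_{k+1}\le Ca_k^2\le Cq^{k-1}a_k$, and hence $a_k\le C8^{-k}\alpha$. From $|\phi'(x)|\le8|x|/h$ we get

$$
|u_k-u_k'|\le Ca_{k-1}\big(|u_{k-1}-u'_{k-1}|+h|\tau_k-\tau'_k|\big).
$$

The product $\prod_l\max(1,Ca_l)$ is bounded. Iterating, we find for $k\ge2$ that

$$
|u_k|\le C8^{-k}h\alpha^2,\qquad |u_k-u_k'|\le C8^{-k}\alpha\Big(|u_1-u_1'|+h\sum_{l=2}^k|\tau_l-\tau_l'|\Big). \tag{16}
$$

#### 3.2.3 Interaction between regressors

The main step is to show that $\tau^{(k)}$ stays close to $z$ in every coordinate and for every $k$. The matrix $E$ is not small when $p$ is comparable to $n$ or larger. It becomes small once coordinates are weighted by their sensitivity in (16).

*Weights.* By (12), we can choose $\omega\to0$ so slowly that $\Delta=o(\omega)$ and the set $U=\{i\notin S:\alpha_i>\omega\}$ satisfies $h|U|L/n=o(1)$. Let $W$ be diagonal, with entries $1$ on $U$ and $\sqrt\omega$ elsewhere. We use the same letter for its principal submatrices. For any $j$ and any set $N$ disjoint from $S\cup\{j\}$, (8) and (13) give

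$$
\begin{aligned}
h\|WE_{NN}W\|&\le h\|E_{UU}\|+C\sqrt\omega=o(1),\\
h\|WE_{Nj}\|^2+h^{-1}\|W(d_j)_N\|^2&\le C\omega+Ch|U|L/n=o(1).
\end{aligned} \tag{17}
$$

*Truncation.* Let $[\,\cdot\,]_i$ denote projection onto $[-\zeta(1+|b_i|),\,\zeta(1+|b_i|)]$. Put $\bar x^{(1)}=x^{(1)}$, and choose $\bar x^{(k)}$ successively to solve

$$
\bar x_i^{(k)}=\phi(\bar x_i^{(k-1)})\Big(z_i+\big[(E(b-\bar x^{(k)}))_i\big]_i\Big).
$$

A solution exists by Brouwer's theorem, and $|\bar x_i^{(k)}|\le C(1+|b_i|)$. We will show that the truncation is never active.

Fix $j$ and define

$$
N=\big\{i\notin S\cup\{j\}:\ \chi(|\hat x_i^{[j]}|/h+\zeta,\ |z_i|+\zeta)\le q\big\}.
$$

Let $T$ be the complement of $N\cup\{j\}$. Neither set depends on $A_j$. By (13) and (15), $T\subseteq S^+$, so $|T|\le2s$.

*Stability.* For arbitrary vectors $w^{(k)}\in\mathbb R^N$, consider the system

$$
u_i^{(k)}=\phi(u_i^{(k-1)})\Big(z_i+\big[w_i^{(k)}-(E_{NN}u^{(k)})_i\big]_i\Big),\qquad i\in N, \tag{18}
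$$

started at either $x_N^{(1)}$ or $\hat x_N^{[j]}$. Solutions again exist by Brouwer's theorem. Let $u,u'$ be two solutions, with inputs $w,w'$. Estimate (16) applies to coordinate $i$ with $\alpha=\max(\alpha_i,|\hat x_i^{[j]}|/h)\le CW_{ii}^2$. Put

$$
D_k=\|W^{-1}(u^{(k)}-u'^{(k)})\|,\qquad G_k=\|W(u^{(1)}-u'^{(1)})\|+h\sum_{l=2}^k\|W(w^{(l)}-w'^{(l)})\| .
$$

Divide the second bound in (16) by $W_{ii}$, take norms and use (17). This gives

$$
D_k\le C8^{-k}\Big(G_k+o(1)\sum_{l=2}^kD_l\Big).
$$

Since $G_k$ is nondecreasing, summation yields $\sum_{l=2}^kD_l\le CG_k$, and then $D_k\le C8^{-k}G_k$. In particular, the start and the inputs determine the solution. By (8),

$$
\|A_N(u^{(k)}-u'^{(k)})\|\le Ch^{-1/2}8^{-k}G_k. \tag{19}
$$

*Removing column $j$.* For $v=(v^{(2)},\dots,v^{(k)})\in(\mathbb R^T)^{k-1}$, solve (18) with start $\hat x_N^{[j]}$ and inputs $w^{(l)}=E_{NT}v^{(l)}$. Set $F_k(v)=A_Nu^{(k)}$. The map $F_k$ does not depend on $A_j$. Since $\|E_{NT}\|\le\|A\|\|A_T\|\le Ch^{-1/2}$, (19) shows that it is $C\sqrt k\,8^{-k}$-Lipschitz.

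Let $\bar v^{(l)}=(b-\bar x^{(l)})_T$, so that $\|\bar v^{(l)}\|\le C_1B$ for a constant $C_1$. The sequence $\bar x_N$ solves (18) with start $x_N^{(1)}$ and inputs $E_{NT}\bar v^{(l)}+E_{Nj}(b_j-\bar x_j^{(l)})$. Hence (13), (17) and (19) give

$$
\|A_N\bar x_N^{(k)}-F_k(\bar v)\|\le o(1)\,k8^{-k}(1+|b_j|). \tag{20}
$$

By (8), (12) and the first bound in (16), $\|A_N\bar x_N^{(k)}\|\le o(1)8^{-k}\sqrt{n/L}$. We combine this with (20), the Lipschitz bound and $B=o(\sqrt{n/L})$ to bound $F_k(0)$. Altogether,

$$
|T|\le2s,\qquad \operatorname{Lip}(F_k)\le C\sqrt k\,8^{-k},\qquad \|F_k(0)\|\le o(1)\,k8^{-k}\sqrt{n/L}. \tag{21}
$$

*Using independence.* Let $\mathcal G_j$ be the event that all the maps $F_k$ are uniquely defined and satisfy (21), with the deterministic constants and null sequence just obtained. This event depends only on $(A_{-j},\xi)$, and we have shown that $P(\bigcap_j\mathcal G_j)\to1$.

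Condition on $(A_{-j},\xi)$ in $\mathcal G_j$, and apply (T2) and (T3) with $t^2=2L+k$. Except with probability $4p^{-2}e^{-k}$,

$$
\sup_{\|v\|\le C_1B\sqrt k}|A_j^TF_k(v)|\le k8^{-k}\Big(o(1)\sqrt{\frac{L+k}L}+CB\sqrt{\frac{ks+L}n}\Big)\le o(1)4^{-k}.
$$

The exceptional probabilities sum to $O(1/p)$ over $j$ and $k$. Because the bound is uniform in $v$, it applies to $\bar v$, although $\bar v$ depends on $A_j$. Now

$$
(E(b-\bar x^{(k)}))_j=E_{jj}(b_j-\bar x_j^{(k)})+E_{jT}\bar v^{(k)}-A_j^TA_N\bar x_N^{(k)} .
$$

The first two terms are $O(\Delta)$ by (8). The last is at most $o(1)4^{-k}(1+|b_j|)$ in absolute value, by (20) and the preceding bound. So the truncation is never active, and $\bar x$ solves (4). Uniqueness in (4) gives $\bar x=x$. We have proved the following.

**Proposition 3.2.** *Under (A1)–(A3), with probability tending to one, for all $j$ and all $k\ge2$,*

$$
|\tau_j^{(k)}-z_j|\le C\Delta+o(1)4^{-k}(1+|b_j|). \tag{22}
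$$

#### 3.2.4 The best subset

We now locate the minimizers of the criterion. Let $P_M$ be the projection onto the columns in $M$. For $\theta\in[1-\eta/8,\,2]$, the model $\hat M_{\theta\lambda}$ minimizes $\|Y-P_MY\|^2+\theta|M|$.

Given $A$, the variable $\lambda\|P_M\xi\|^2$ is chi-squared with at most $m=|M|$ degrees of freedom. We use $P(\chi_m^2>mt)\le(te^{1-t})^{m/2}$ for $t>1$, together with $\binom pm\le(ep/m)^m$ and $p/s\le e^{(1-\eta)\lambda/2}$. The probability that $\|P_M\xi\|^2>(1-\eta/2)|M|$ for some $M$ with $|M|\ge s$ is then at most

$$
\sum_{m\ge1}\big(C\sqrt\lambda\,e^{-\eta\lambda/4}\big)^m\to0 .
$$

If a minimizer $M$ has $|M|\ge s$, comparison with the empty model therefore gives

$$
\sqrt{\theta|M|}\le\|P_MY\|\le2\|b\|+\sqrt{(1-\eta/2)|M|}.
$$

Thus every minimizer has $|M|\le CB^2$, and the singular values of $A_M$ are $1+o(1)$.

For any $T\subseteq S^+$, write $P_TY=Aa$ with $a$ supported on $T$. Since $\|A^T\xi\|_\infty\le C$, we have $\|a\|\le CB$. The vector $b-a$ is supported on $S^+$, so for $j\notin T$,

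$$
A_j^T(Y-P_TY)=z_j+(E(b-a))_j=z_j+O(\Delta). \tag{23}
$$

For a minimizer $M$, take $T=M\cap S^+$ and $V=M\setminus S^+$. The smallest singular value of $(I-P_T)A_V$ is at least that of $A_M$. By (11), $z_j^2\le1-\eta/2+o(1)$ on $V$. So by (23), adding $V$ to $T$ lowers the squared residual by at most $(1-\eta/2+o(1))|V|$. This is less than $\theta|V|$ unless $V$ is empty. Hence $M\subseteq S^+$.

Finally, for $T\subseteq S^+$ and $j\notin T$, (8) gives $\|(I-P_T)A_j\|=1+O(\sqrt{sL/n})$. By (23) and $|z_j|\le CB$, adding $j$ to $T$ lowers the squared residual by an amount whose square root is $|z_j|+O(\Delta)$. Comparing a minimizer with the models obtained by adding or removing one regressor yields the following.

**Proposition 3.3.** *Under (A1)–(A3), with probability tending to one, for all $\theta\in[1-\eta/8,\,2]$ and all choices of the minimizer,*

$$
\{j:|z_j|>\sqrt\theta+C\Delta\}\subseteq\hat M_{\theta\lambda}\subseteq\{j:|z_j|\ge\sqrt\theta-C\Delta\}.
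$$

#### 3.2.5 Comparison of the two models

For $j\notin S^+$ we have $|z_j|\le1-c$, and (15) and (22) show that $x_j^{(k)}\to0$. For $j\in S^+$, by (14) and (22), both $x_j^{(1)}/h$ and all $\tau_j^{(k)}$ equal $z_j+o(1)(1+|z_j|)$. Rules (R1) and (R2) thus give, for each fixed $\kappa'>0$,

$$
\{j:|z_j|\ge1+\kappa'\}\subseteq\tilde M\subseteq\{j:|z_j|>1-\kappa'\}. \tag{24}
$$

Taking $\kappa'=\kappa/4$ and using Proposition 3.3, we see that $\tilde M$ lies between $\hat M_{(1+\kappa)\lambda}$ and $\hat M_{(1-\kappa)\lambda}$ for every fixed $\kappa\in(0,\eta/8)$.

*Exact agreement.* Suppose in addition that $\limsup(K+\gamma/2)<1$ and $s\Delta\sqrt\lambda\to0$. By (5), $\liminf h>1/2$, so eventually $\nu=1/4$ and $\rho=1$.

Given $A$, the variable $z_j$ is normal with mean $b_j$ and variance $(1+o(1))/\lambda$. Its density is at most $C\sqrt\lambda$. For $j\notin S$, the density within $o(1)$ of $\pm1$ is at most $C\sqrt\lambda\,e^{-(1-\eta)\lambda/2}$. For any constant $C_2$, the probability that some $|z_j|$ lies within $C_2\Delta$ of $1$ is therefore $O(s\Delta\sqrt\lambda)+o(1)$.

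Take $C_2$ large and exclude this event. By Proposition 3.3, the unique minimizer of (1) is $\{j:|z_j|>1\}$. By (24), it remains to examine AR on coordinates with $\big||z_j|-1\big|\le\kappa'$. For small $\kappa'$ these belong to $S^+$ and have $|b_j|\le C$. By (14), they also satisfy $|x_j^{(1)}|\ge1/2+c_1$ for a fixed $c_1\in(0,1/10]$.

- If $|z_j|<1-C_2\Delta$, then (22) gives $\limsup_k|\tau_j^{(k)}|<1$. Since now $\phi(x)\le|x|$ for all $x$, we get $j\notin\tilde M$.
- If $|z_j|>1+C_2\Delta$, then (22) gives $|\tau_j^{(k)}|\ge1-o(1)4^{-k}$. For $0\le t\le1/10$,
$$\phi(\tfrac12+t)=\tfrac12+\frac{t+t^2}{1+2t+2t^2}\ge\tfrac12+\tfrac34t .$$
By induction, $|x_j^{(k)}|\ge1/2+c_12^{-k}$ for all $k$, so $j\in\tilde M$.

*Other factors.* Suppose that $\min(\lambda,\lambda')\ge2.1L$ and that $\lambda'/\lambda$ stays bounded away from one. Take $S=\{1\}$ and $n\beta_1^2/\sigma^2=(1+c)\min(\lambda,\lambda')$, with $c>0$ so small that this is at most $\max(\lambda,\lambda')/(1+c)$.

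For small $\eta$, both penalties give $s=1+o(1)$, $B=O(1)$ and $S^+=\{1\}$, so our assumptions hold for both. Apply (24) with $\lambda$, and Proposition 3.3 with $\lambda'$. By (11), the procedure with the smaller penalty selects $\{1\}$, and the other selects the empty model. The same holds with $(1\pm\kappa)\lambda'$ in place of $\lambda'$ when $\kappa$ is small.

This completes the proof of the main result.

**Theorem 3.4.** *Let $X$ have i.i.d. sub-Gaussian entries with mean $0$ and variance $1$. Let $h$ solve (5), and put*

$$
\lambda=4\tilde\lambda\ \ \text{if } h\ge\tfrac12,\qquad \lambda=\frac{\tilde\lambda}{h(1-h)}\ \ \text{if } h<\tfrac12 .
$$

*Assume (A1)–(A3).*

*(i) For every sufficiently small fixed $\kappa>0$, with probability tending to one and for all choices of the minimizers,*

$$
\hat M_{(1+\kappa)\lambda}\subseteq\tilde M\subseteq\hat M_{(1-\kappa)\lambda}. \tag{25}
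$$

*(ii) If $\limsup\big(K+p/(2n)\big)<1$ and $s\Delta\sqrt\lambda\to0$, then with probability tending to one, $\tilde M$ is the unique minimizer of (1) with $\lambda=4\tilde\lambda$.*

*(iii) If $\min(\lambda,\lambda')\ge2.1\log p$ and $\lambda'/\lambda$ is bounded away from one, there is a $\beta$ with one nonzero entry which satisfies the assumptions and for which (25), with $\lambda'$ in place of $\lambda$, fails with probability tending to one for every sufficiently small $\kappa$.*

**Remark.** The condition $K<1$ of the orthogonal case becomes $K+p/(2n)<1$. No assumption keeps the nonzero coefficients away from zero or from the selection threshold.

## 4. Further Applications

Take the initialization of [8], with $\sigma$ fixed, $\lambda=o(n)$ and $p/n$ bounded away from one. Then $K\to0$, and (5) gives $h\sim\min(1,n/p)$. Since Proposition 3.3 is uniform in $\theta$, part (i) is unchanged if the factor is replaced by an asymptotically equivalent one. To target a criterion with penalty $\lambda$, one should therefore use

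$$
\tilde\lambda=\frac\lambda4\quad(p\le2n),\qquad \tilde\lambda=\lambda\,\frac np\Big(1-\frac np\Big)\quad(p>2n).
$$

For $p/n=5$, $10$ and $100$, the factors are about $6.25$, $11.1$ and $101$. Keeping the factor $4$ at $p=100n$ raises the smallest detectable effect about fivefold.

### 4.1 mBIC

Let $\lambda=\log(np^2/4)$ and $p\le n^a$ for some fixed $a$. Along subsequences with $p=O(n)$, we have $\lambda\ge(3-o(1))\log p$. Along subsequences with $p/n\to\infty$, we have $\rho\to1$ and $\lambda\ge(2+1/a-o(1))\log p$. Hence $s=|S|+o(1)$ for small $\eta$.

Suppose that $|S|=n^{o(1)}$ and $\|\beta\|\le n^{-c}$ for some $c>0$. Then (25) holds. If also $\limsup p/n<2$, AR returns the exact mBIC model with probability tending to one.

### 4.2 BIC

Let $\lambda=\log n$ and $p=\lfloor n^a\rfloor$ with $0<a<1$. Suppose that $|S|=n^{o(1)}$ and $\|\beta\|^2\le n^{-1+o(1)}$, which includes effects of the size of the threshold. Then $s\le n^{o(1)}+n^{a-1/2+\eta/2}$. Choosing $\eta$ small, we obtain (25) for every $a<1$, and exact agreement for every $a<3/4$.

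For Gaussian regressors and $a>1/2$, Proposition 3.3 shows that the BIC model contains $n^{a-1/2+o(1)}$ false positives. In the range $1/2<a<3/4$, AR selects exactly the same ones.

### 4.3 Very many regressors

Let $\log p=o(n)$ and $\lambda\ge2.1\log p$, with $|S|$ bounded. Then (25) holds whenever $\|\beta\|^2=o(\lambda/\log p)$. In particular, effects of fixed size are covered when $\lambda/\log p\to\infty$.

## 5. Discussion

For sparse models with independent regressors, the correspondence found by Frommlet and Nuel survives well beyond orthogonality, but its constant changes at $p=2n$. Below this point, selection depends on whether a nonzero fixed point exists. Above it, selection depends on whether the ridge estimate starts in the basin of that fixed point. Algorithms that solve the fixed point equations directly, such as the one used in [4], may therefore need a different calibration from iteration (2).

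The theorem is asymptotic, assumes $\sigma$ known, and concerns AR without preselection. It does not describe the high-dimensional simulations of [8], in which the regressors were first screened. For $h\le1/2$ we prove the inclusions (25), and we do not claim exact agreement for coefficients at the threshold. Correlated regressors, denser models, and the case $p/n\to1$ with $K\to0$ are not covered.
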